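# Imitating an Opponent That Drifts: The Exact Stability Rate of Adversarial Policy Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial policy imitation learning, an attacker trains an imitator of a victim agent while its own policy keeps changing. Bui, Mai and Nguyen bounded the resulting loss by the square root of the largest KL divergence, over all states, between the training adversary and the target adversary. They assumed that the discriminator stays away from 0 and 1. We remove both the maximum over states and the bound on the discriminator, and we determine the rate that remains.

Let $\epsilon$ be the KL divergence averaged over the training trajectories, $\gamma$ the discount factor and $\lambda>0$ the entropy weight. The worst-case duality gap of the trained imitator against the target has exact order
$$
\Big(\frac{\epsilon}{\log\log(1/\epsilon)}\Big)^{\theta},\qquad \theta=\frac{\lambda(1-\gamma)}{\lambda(1-\gamma)+\gamma^2},
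$$
over games with any number of states and polynomially many actions in $1/\epsilon$. The upper bound needs no coverage assumption and allows inexact training. For $\gamma\ge 2/3$, the exponent is optimal even with two actions. Keeping either of the two original assumptions makes the rate linear, up to logarithms.

## 1 Introduction

An attacker who controls one player of a Markov game can defeat a well-trained victim through its own actions alone [2]. Bui, Mai and Nguyen [1] strengthen this attack with an imitator that predicts the victim's moves. The imitator is trained by a variant of generative adversarial imitation learning (GAIL) [3]. The adversary is part of the imitator's environment, so each update of the adversary changes the imitation problem.

The main theorem of [1, Section 4.3] concerns an imitator trained against an adversary $\alpha$ and evaluated against a target adversary $\beta$. It bounds the distance of the imitator's objective from the optimal value by a multiple of
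$$\max_s\sqrt{\mathrm{KL}(\alpha(\cdot|s)\,\|\,\beta(\cdot|s))}.$$
This guarantee has two weaknesses. The maximum includes states that training never visits, whereas practical policy updates control an average over sampled states. Moreover, the multiplier diverges as the discriminator's range approaches $[0,1]$. Yet the optimal discriminator equals 1 wherever the imitator does something that the victim never does.

The difficulty in removing both assumptions is that the best imitator for $\beta$ may concentrate on states that training seldom visits. An unbounded discriminator can reward it arbitrarily well for doing so. We show that the entropy bonus offsets this incentive to an extent measured exactly by $\theta$.

Our contributions are as follows.

1. We bound the loss of an entropy-regularized policy under new dynamics using only the changes along its own trajectories (Lemma 1).
2. We derive a guarantee for the imitator that needs neither assumption of [1] and permits training error (Theorem 4).
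3. We prove a matching lower bound, including the iterated logarithm (Theorem 7).

The table shows the dependence on a small divergence $u$ at a saddle point, for a convex discriminator class.

| | Bounded discriminator | Unbounded discriminator |
|---|---|---|
| Maximum KL at most $u$ | $O(\sqrt u)$ in [1]; $O(u)$ here | $O(u\log^2(1/u))$ |
| Average KL in training at most $u$ | $O(u)$ | $\Theta\big((u/\log\log(1/u))^{\theta}\big)$ |

## 2 Related Work

**Changes of dynamics.** The closest result is the theorem of [1], whose proof is a form of the simulation lemma [4]. Lobel and Parr [5] give the tight simulation lemma for uniform total variation error. Li et al. [6] use the KL chain rule to improve the horizon dependence of trust-region bounds, and we use the same device. Viano et al. [7] study maximum causal entropy inverse RL under a uniform bound on the dynamics mismatch. Ross and Bagnell [8] allow average model errors, but need an exploration distribution that covers the comparison policy. We have no such distribution.

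**Entropy regularization.** It is known that regularization can make suboptimality quadratic in the model error. Liu [9] gives sharp results of this kind when every state-action pair is sampled. It is also known that regularization gives some coverage automatically. In contextual bandits, Huang et al. [10] bound a policy's coverage of the optimum through its suboptimality, with a factor exponential in reward over temperature. For MDPs, Liu [11] bounds a Rényi divergence between the regularized optimum and the reference policy. These results concern bounded rewards. In our problem the dynamics change, and the reward is unbounded and chosen by a second player.

## 3 The Victim Imitation Framework

Consider a Markov game with a finite state set $\mathcal S$, finite action sets $\mathcal A$ for the victim and $\mathcal B$ for the adversary, kernel $P$ and initial state $s_0$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. The adversary's reward is $r:\mathcal S\to[0,R]$. The victim follows a fixed policy $\nu$. All policies are stationary.

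An adversary policy $\alpha$ induces the kernel $P_\alpha(s'|s,a)=\sum_b\alpha(b|s)P(s'|s,a,b)$. The occupancy measure of a policy $\pi$ against $\alpha$ is
$$\rho^\pi_\alpha(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,\ a_t=a).$$
We write $\rho[f]$ for the integral of $f$ against $\rho$, with $0\cdot\infty=0$.

Let $\mathcal D$ be a class of discriminators $D:\mathcal S\times\mathcal A\to(0,1]$. The enhanced imitation objective and its value are
$$
\Phi_\alpha(\pi,D)=\rho^\pi_\alpha[\log D+r+\lambda\log\pi]+\rho^\nu_\alpha[\log(1-D)],
\qquad v(\alpha)=\inf_\pi\sup_{D\in\mathcal D}\Phi_\alpha(\pi,D).
$$
Thus the imitator mimics the victim, lowers the adversary's return and receives an entropy bonus.

**Conventions.** We discount all sums, as the proof in [1] does, and divide them by $H$. The display in [1] keeps GAIL's payoff but exchanges the minimum and the maximum. Read literally, it penalizes entropy, and its inner problem is unbounded for unrestricted discriminators. We use the order of GAIL [3], which [1] sets out to follow. Proposition 5 also covers the discriminator's role as printed.

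Let $k(s)=\mathrm{KL}(\alpha(\cdot|s)\|\beta(\cdot|s))$, and let $\tau(s)$ be the total variation distance between the same two distributions. Suppose that all discriminators take values in $[e^{-L},1-e^{-L}]$. In our normalization, the bound of [1] for an exactly trained pair $(\tilde\pi,\tilde D)$ has the form
$$
|\Phi_\beta(\tilde\pi,\tilde D)-v(\beta)|=O\Big(H(R+L)\max_s\sqrt{k(s)}\Big).\tag{1}
$$

We will control the duality gap
$$
\mathrm{Gap}_\beta(\pi,D)=\sup_{D'\in\mathcal D}\Phi_\beta(\pi,D')-\min_{\pi'}\Phi_\beta(\pi',D).
$$
Both $\Phi_\beta(\pi,D)$ and $v(\beta)$ lie between the two terms of this difference. Hence, for $D\in\mathcal D$,
$$
\max\Big\{|\Phi_\beta(\pi,D)-v(\beta)|,\ \sup_{D'\in\mathcal D}\Phi_\beta(\pi,D')-v(\beta)\Big\}\le\mathrm{Gap}_\beta(\pi,D).\tag{2}
$$

Unless stated otherwise, $\lambda>0$, and $\mathcal D$ is convex and contains the constant $1/2$. Examples are the class of all discriminators and its clipped versions. The trained pair $(\tilde\pi,\tilde D)$, with $\tilde D\in\mathcal D$, may come from any architecture and any algorithm. Our bounds use two numbers, which we assume finite:
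$$
\delta=\mathrm{Gap}_\alpha(\tilde\pi,\tilde D),\qquad
\epsilon=\rho^{\tilde\pi}_\alpha[k]+\rho^\nu_\alpha[k].
$$
The training error $\delta$ includes optimization and approximation error, and it vanishes at a saddle point. The drift $\epsilon$ is an average over the two kinds of trajectories that imitation training already samples. Neither number involves playing against $\beta$.

## 4 Victim Imitation under a Drifting Adversary

We first study the best responses of the imitator and the discriminator separately, and then combine them. All proofs are in the appendix. Throughout,
$$\kappa=\frac{\gamma^2H}{\lambda},\qquad\theta=\frac1{1+\kappa},\qquad\psi(x)=e^x-1-x.$$

### 4.1 Effects of the Drift on the Two Best Responses

For a reward $g:\mathcal S\times\mathcal A\to\mathbb R$, define the regularized regret
$$
\mathrm{Reg}_\alpha(\pi;g)=\max_{\pi'}\rho^{\pi'}_\alpha[g-\lambda\log\pi']-\rho^\pi_\alpha[g-\lambda\log\pi].
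$$
Given a reward bound $G>0$, we measure the drift at a state by
$$
\omega(s)=\sigma(s)^2\,\psi\Big(\frac{\Lambda\tau(s)}{\sigma(s)}\Big),\qquad
\Lambda=\kappa G,\qquad \sigma(s)=1-\gamma+\gamma\tau(s).\tag{3}
$$
This quantity is about $\Lambda^2\tau^2/2$ for small $\tau$, and it never exceeds $e^\Lambda\tau^2$.

**Lemma 1.** *Let $0\le g\le G$ and $\hat g\ge g$. Let $\pi$ be any policy and $\rho=\rho^\pi_\alpha$. Then*
$$
\mathrm{Reg}_\beta(\pi;g)\le2\rho[\hat g-g]+\frac{84H^2}{\gamma^2}\Big(\lambda\rho[\omega]+He^{\Lambda}\mathrm{Reg}_\alpha(\pi;\hat g)\Big)+2H\big(HG+\lambda\log|\mathcal A|\big)\rho[k].
$$

The training reward $\hat g$ may be arbitrarily large, because only the average of $\hat g-g$ enters. The proof controls an exponential moment of the change in the optimal value function along the training trajectories. The order of this moment is what produces the sharp exponent.

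**Lemma 2.** *Let $D_0\in\mathcal D$ take values in $[e^{-L},1-e^{-L}]$. Then*
$$
\sup_{D\in\mathcal D}\Phi_\beta(\tilde\pi,D)-\Phi_\beta(\tilde\pi,D_0)\le2\Big(\sup_{D\in\mathcal D}\Phi_\alpha(\tilde\pi,D)-\Phi_\alpha(\tilde\pi,D_0)\Big)+(4+2L)H\epsilon.
$$

### 4.2 Performance Guarantee for the Imitator

For an unbounded discriminator, the left side of (1) can be infinite, since $\beta$ may lead the victim to a pair where $\tilde D=1$. We therefore evaluate the smoothed discriminator
$$\tilde D_\eta=\frac{\tilde D+\eta}{1+2\eta}\in\mathcal D,\qquad\eta\ge0.$$
Smoothing changes neither the training nor the policy. In particular, it does not affect the policy's excess loss, which is the second quantity in (2).

**Proposition 3.** *Suppose that $e^{-L}\le\tilde D_\eta\le1-e^{-L}$. Define $\Lambda$ and $\omega$ by (3) with $G=R+L$. Then*
$$
\mathrm{Gap}_\beta(\tilde\pi,\tilde D_\eta)\le16\eta+\frac{84H^2}{\gamma^2}\Big(\lambda\rho^{\tilde\pi}_\alpha[\omega]+He^\Lambda\delta\Big)+\big(10H^2G+2\lambda H\log|\mathcal A|\big)\epsilon.
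$$

Choosing $\eta$ gives the main result.

**Theorem 4.** *There are $C,u_0>0$, depending only on $\gamma,\lambda,R$, for which the following hold in every game. Write $\mathcal E=2\lambda H\epsilon\log|\mathcal A|$, and let $0<u\le u_0$.*

*(a) If $\delta\le u$ and $\epsilon\le u\log\log(1/u)$, then for $\eta=3e^Ru^\theta$,*
$$\mathrm{Gap}_\beta(\tilde\pi,\tilde D_\eta)\le Cu^\theta+\mathcal E.$$

*(b) If $e^{-L}\le\tilde D\le1-e^{-L}$, then*
$$\mathrm{Gap}_\beta(\tilde\pi,\tilde D)\le Ce^{\kappa L}(\epsilon+\delta)+\mathcal E.$$

*(c) If $\delta=0$ and $\max_sk(s)\le u$, then*
$$\mathrm{Gap}_\beta(\tilde\pi,\tilde D_u)\le Cu\log^2(1/u)+\mathcal E.$$

For $\delta=0$, taking $u=\epsilon/\log\log(1/\epsilon)$ in (a) gives the rate in the abstract. In (a), the constant can be taken to be $48e^R$ plus a polynomial in $H$, $\lambda$ and $1/\gamma$. Part (b) keeps the range assumption of [1] and replaces $\max_s\sqrt{k(s)}$ by the average of $k$, at the price of a larger constant. Part (c) keeps the maximum and drops the range assumption.

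The theorem also controls the policy itself. If $(\pi_\beta,D_\beta)$ is a saddle point against $\beta$, then identity (9) in the appendix gives
$$
\lambda\,\rho^{\tilde\pi}_\beta[\mathrm{KL}(\tilde\pi\|\pi_\beta)]=\Phi_\beta(\tilde\pi,D_\beta)-v(\beta)\le\mathrm{Gap}_\beta(\tilde\pi,\tilde D_\eta).
$$

### 4.3 Restricted Network Classes

A class of discriminator networks need not be convex, and a small policy class may have a large $\delta$. In each case, one of the two assumptions of [1] can still be removed while keeping the square-root rate.

**Proposition 5.** *Let $\mathcal D$ be any compact class with values in $[e^{-L},1-e^{-L}]$. Let $\tilde\pi$ minimize $\max_D\Phi_\alpha(\cdot,D)$ over all policies, and let $\tilde D$ attain the maximum for $\tilde\pi$. Then, with $C=C(\gamma,\lambda,R)$,*
$$|\Phi_\beta(\tilde\pi,\tilde D)-v(\beta)|\le2L\sqrt{H\epsilon}+Ce^{\kappa L}\epsilon+\mathcal E.$$
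*This remains true if $\log D$ and $\log(1-D)$ both change sign in $\Phi$.*

**Proposition 6.** *Let $\lambda\ge0$, let $\Pi$ be any policy class, and let $\mathcal D$ be convex with $1/2\in\mathcal D$. Let $\tilde\pi$ minimize $\sup_D\Phi_\alpha(\cdot,D)$ over $\Pi$, and let $\tilde D$ attain the supremum for $\tilde\pi$. If $\eta=(2H\max_sk(s))^{1/2}$ lies in $(0,1]$, then*
$$\Big|\Phi_\beta(\tilde\pi,\tilde D_\eta)-\inf_{\pi\in\Pi}\sup_{D\in\mathcal D}\Phi_\beta(\pi,D)\Big|\le2\big(10+R+\lambda\log|\mathcal A|\big)\eta.$$

## 5 Worst-case Performance of the Imitator

We now show that Theorem 4(a) cannot be improved.

**Theorem 7.** *Fix $\gamma\in(0,1)$ and $\lambda>0$, and let $\mathcal D$ contain all discriminators.*

*(a) Let $1/u$ be a sufficiently large integer. There are a four-state game with $r=0$ and $|\mathcal A|=1+u^{-\lceil1+H/\lambda\rceil}$, adversaries $\alpha,\beta$, and a pair $(\tilde\pi,\tilde D)$ with $\delta=0$ and $\epsilon\le u\log\log(1/u)$, such that*
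$$\Phi_\beta(\tilde\pi,\tilde D)-v(\beta)\ge\frac{\lambda}{3H}\,u^\theta.$$
*In the same game, this inequality also holds for a pair with $\epsilon=0$ and $\delta\le2\lambda u$.*

*(b) Suppose that $\gamma\ge2/3$. There is $R=R(\gamma,\lambda)$ such that, for every $\theta'>\theta$, some sequence of instances with $|\mathcal A|=|\mathcal B|=2$ has $\delta=0$, $\epsilon\to0$ and*
$$\big(\Phi_\beta(\tilde\pi,\tilde D)-v(\beta)\big)/\epsilon^{\theta'}\to\infty.$$

By (2), these lower bounds apply to $\mathrm{Gap}_\beta(\tilde\pi,D)$ for every $D$, so no other smoothing can help. In part (a) we have $\mathcal E=o(u^\theta)$. The upper and lower bounds therefore agree up to a constant, both in the drift and in the training error. In particular, a square-root guarantee survives the removal of both assumptions exactly when $\lambda\ge\gamma^2/(1-\gamma)$.

The construction explains the exponent. The trained imitator enters a certain state, the *gate*, with probability about $u$. Under $\beta$, the gate leads to a region that the victim occupies and the imitator has neglected. Sending mass $x$ through the gate costs about $(\lambda/H)x\log(x/u)$ in entropy. It gains about $\gamma^2x\log(1/x)$ against the discriminator. These amounts balance at $x\approx u^\theta$.

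The entropy bonus is necessary. For $\lambda=0$, a variant of this game has $\epsilon=\delta=0$ and a gap of at least $\gamma^2R-\log4$ (Appendix A.8).

## 6 Conclusion

An imitator's performance against a new adversary can be bounded from the training trajectories alone, with no bound on the discriminator. The exact exponent is $\theta$, which is small for weak regularization and long horizons. The lower bound shows that this slow rate is a property of the objective. Clipping the discriminator or controlling the drift at every state restores an almost linear asymptotic rate.

Our results concern finite games and population objectives. We have not optimized the powers of $H$ in Proposition 3, and we do not claim that the adversary's own training converges.

# Appendix

## A Deferred Proofs

### A.1 Auxiliary Facts

Write $h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. For probability distributions we use three standard inequalities [12]:

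- $h^2\le\mathrm{KL}$;
- $\mathrm{TV}^2\le\mathrm{KL}/2$ (Pinsker);
- $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$ (Bretagnolle–Huber).

We also use Hoeffding's lemma: if $|Z|\le\zeta$, then $\log\mathbb Ee^Z\le\mathbb EZ+\zeta^2/2$.

**Occupancy measures.** For any $f:\mathcal S\to\mathbb R$, telescoping gives
$$\rho^\pi_\alpha[f-\gamma P_\alpha f]=f(s_0)/H.\tag{4}$$
By the chain rule and data processing, the KL divergence between the laws of $(s_t,a_t)$ under $(\pi,\alpha)$ and $(\pi,\beta)$ is at most $\sum_{i<t}\mathbb E_{\pi,\alpha}k(s_i)$. A change of policy gives the analogous sum over $i\le t$. Averaging with weights $(1-\gamma)\gamma^t$ and using joint convexity of KL gives
$$
\mathrm{KL}(\rho^\pi_\alpha\|\rho^\pi_\beta)\le H\rho^\pi_\alpha[k],\qquad
\mathrm{KL}(\rho^\pi_\alpha\|\rho^{\pi'}_\alpha)\le H\rho^\pi_\alpha[\mathrm{KL}(\pi\|\pi')].\tag{5}
$$

**Change of measure.** The following inequalities are standard (compare [13]):
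$$q[f]\le2p[f]+2\|f\|_\infty h^2(p,q)\quad\text{for }f\ge0,\tag{6}$$
$$|q[z]-p[z]|\le\tfrac12h^2(p,q)+p[z^2]+q[z^2].\tag{7}$$
The first follows from $q\le2p+2(\sqrt q-\sqrt p)^2$. For the second, factor $q-p=(\sqrt q-\sqrt p)(\sqrt q+\sqrt p)$ and use $2xy\le x^2+y^2$.

**Soft values.** For a reward $g$ and an adversary $\alpha$, define $V$ and $\pi^g$ by
$$
V(s)=\lambda\log\frac1{|\mathcal A|}\sum_ae^{(g+\gamma P_\alpha V)(s,a)/\lambda},\qquad
\pi^g=\frac1{|\mathcal A|}e^{(g+\gamma P_\alpha V-V)/\lambda}.\tag{8}
$$
The map defining $V$ is a monotone $\gamma$-contraction. So $V$ exists, is unique, and satisfies $H\min g\le V\le H\max g$. Solving the second equation for $g$ and using (4) gives the known identity [14]
$$\mathrm{Reg}_\alpha(\pi;g)=\lambda\rho^\pi_\alpha[\mathrm{KL}(\pi\|\pi^g)].\tag{9}$$

**Lemma 8.** *The function $\sqrt\psi$ is increasing and convex on $[0,\infty)$. At each state,*
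$$
\frac{\Lambda^2\tau^2}{2}\le\omega\le e^\Lambda\tau^2\le\frac{e^\Lambda k}{2},\qquad
\omega\le\frac{2e^\Lambda k}{\log(1+\Lambda/(6H))}.
$$
*If $H\Lambda\tau\le1$, then also $\omega\le\Lambda^2\tau^2$.*

*Proof.* Write $\psi(x)=x^2M(x)/2$, where $M(x)=\int_0^12(1-w)e^{wx}\,dw$. The function $M$ is increasing and log-convex, and $M(0)=1$. Jensen's inequality gives $M(x)\ge e^{x/3}$. On $[0,\infty)$, the function $\sqrt\psi=x\sqrt{M/2}$ is a product of nonnegative increasing convex functions. This proves the first claim.

Put $t=\tau/\sigma\in[0,1]$, so that $\omega=\Lambda^2\tau^2M(\Lambda t)/2$. The lower bound follows. The last claim follows from $t\le H\tau$ and $M(1)<2$.

Log-convexity gives $M(\Lambda t)\le M(\Lambda)^t\le M(\Lambda)e^{-\Lambda(1-t)/3}$. Also,
$$1-t=\frac{(1-\gamma)(1-\tau)}{\sigma}\ge \frac{e^{-k}}{2H}.$$
With $y=\Lambda/(6H)$ we obtain
$$\omega\le e^\Lambda\tau^2\exp(-ye^{-k})\le e^\Lambda\tau^2\le e^\Lambda k/2.$$
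If $k\ge\frac12\log(1+y)$, then $\tau^2\le1\le2k/\log(1+y)$. Otherwise $ye^{-k}\ge y/\sqrt{1+y}\ge\log(1+y)$, and so $\omega\le e^\Lambda k/(2(1+y))$. Both cases give the remaining bound. ∎

### A.2 Proof of Lemma 1

Let $(\hat V,\hat\pi)$ solve (8) for $(\hat g,\alpha)$, and let $(V^*,\pi^*)$ solve it for $(g,\beta)$. Then $\hat V\ge0$ and $0\le V^*\le HG$. Put $\hat\rho=\rho^{\hat\pi}_\alpha$, $c=H^2/\gamma^2$, and
$$
X=\frac{V^*-\hat V}{\lambda},\qquad z=\frac{\gamma(P_\beta-P_\alpha)V^*}{\lambda},\qquad d=\frac{\hat g-g}{\lambda}\ge0,\qquad\zeta=\frac{\Lambda\tau}{\gamma}.
$$
We have $|z(s,a)|\le\zeta(s)$, and Lemma 8 gives $\zeta^2\le2\omega/\gamma^2$. From (8),
$$\log(\pi^*/\hat\pi)=z-d+\gamma P_\alpha X-X.\tag{10}$$
Since $\pi^*(\cdot|s)$ sums to one and $d\ge0$,
$$X(s)\le\log\mathbb E_{a\sim\hat\pi(\cdot|s)}\,e^{z+\gamma P_\alpha X}.\tag{11}$$

Let $Tf(s)=\mathbb E_{a\sim\hat\pi(\cdot|s)}P_\alpha f(s,a)$, and let $\|\cdot\|$ be the norm of $L^2(\hat\rho)$. By (4), $\gamma\hat\rho[Tf]\le\hat\rho[f]$ for $f\ge0$. Minkowski's inequality therefore gives, for $f,f_0\ge0$,
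$$
f\le f_0+\gamma\sqrt{T(f^2)}\quad\Longrightarrow\quad\|f\|\le\frac{\|f_0\|}{1-\sqrt\gamma}\le2H\|f_0\|.\tag{12}
$$

**Step 1: the positive part of $X$.** Fix $s$. There are distributions $\chi,\alpha',\beta'$ on $\mathcal B$ with
$$\alpha(\cdot|s)=(1-\tau)\chi+\tau\alpha',\qquad\beta(\cdot|s)=(1-\tau)\chi+\tau\beta'.$$
Using $V^*\le HG$ and $\hat V\ge0$, we get
$$
z+\gamma P_\alpha X=\frac\gamma\lambda\big(P_\beta V^*-P_\alpha\hat V\big)\le\frac{\tau\Lambda}{\gamma}+(1-\tau)\gamma P_\chi X^+.
$$
Let $y=\log\mathbb E\,e^{\gamma X^+(s')}\ge0$, where $a\sim\hat\pi(\cdot|s)$ and $s'\sim P_\chi(\cdot|s,a)$. By (11) and Jensen's inequality,
$$\gamma X^+(s)\le\tau\Lambda+\gamma(1-\tau)y.$$
The weights $\sigma$ and $\gamma(1-\tau)$ sum to one. Convexity of $\sqrt\psi$ thus yields
$$\sqrt{\psi(\gamma X^+(s))}\le\sqrt{\omega(s)}+\gamma(1-\tau)\sqrt{\psi(y)}.$$
Since $y\ge\mathbb E\,\gamma X^+(s')$, we have $\psi(y)\le\mathbb E\,\psi(\gamma X^+(s'))$. Since $(1-\tau)P_\chi\le P_\alpha$, it follows that $(1-\tau)^2\psi(y)\le T[\psi(\gamma X^+)](s)$. Now (12) gives
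$$\hat\rho[\psi(\gamma X^+)]\le4H^2\hat\rho[\omega].\tag{13}$$

**Step 2: truncating the negative part.** Let $W=\sum_{t\ge0}\gamma^tT^t\zeta$. Then $W=\zeta+\gamma TW$, so $\|W\|\le2H\|\zeta\|$ by (12). By Jensen's inequality and $z\ge-\zeta$, the function $-W$ satisfies (11) in place of $X$. The right side of (11) is monotone in $X$, so $Y=\max(X,-W)$ satisfies it too.

For $x\le0$ we have $\psi(x)\le x^2/2$. Hence $\psi(\gamma Y)\le\psi(\gamma X^+)+\gamma^2W^2/2$. With (13), this gives
$$\hat\rho[\psi(\gamma Y)]\le8H^2\hat\rho[\omega].\tag{14}$$

**Step 3: isolating the first-order term.** Fix $s$, let $U=\gamma P_\alpha Y(s,\cdot)$, and define the distribution $q\propto\hat\pi(\cdot|s)e^U$. Then
$$I:=\mathrm{KL}(\hat\pi\|q)=\log\mathbb E_{\hat\pi}e^U-\mathbb E_{\hat\pi}U\le\mathbb E_{\hat\pi}\psi(U)\le T[\psi(\gamma Y)](s).$$
Hoeffding's lemma and Pinsker's inequality give
$$\log\mathbb E_qe^z\le\mathbb E_{\hat\pi}z+\zeta\sqrt{2I}+\zeta^2/2\le\mathbb E_{\hat\pi}z+I+\zeta^2.$$
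By (11) for $Y$,
$$Y(s)\le\log\mathbb E_{\hat\pi}e^U+\log\mathbb E_qe^z\le\gamma TY(s)+\mathbb E_{\hat\pi}z+2I+\zeta^2.$$
Integrate against $\hat\rho$ and use (4), (14) and $X\le Y$:
$$
\frac{X(s_0)}H\le\hat\rho[z]+\Big(\frac{16H^2}\gamma+\frac2{\gamma^2}\Big)\hat\rho[\omega]\le\hat\rho[z]+18c\,\hat\rho[\omega].\tag{15}
$$

**Step 4: cancelling the first-order term.** Put $\Delta=\rho[\mathrm{KL}(\pi\|\hat\pi)]=\mathrm{Reg}_\alpha(\pi;\hat g)/\lambda$. By (10) and (4),
$$\rho[\mathrm{KL}(\pi\|\pi^*)]=\Delta+\rho[d]-\rho[z]+X(s_0)/H.$$
By (5), $h^2(\rho,\hat\rho)\le H\Delta$. Thus (7) and (6) give
$$
\hat\rho[z]-\rho[z]\le\tfrac12H\Delta+2c\big(\rho[\omega]+\hat\rho[\omega]\big),\qquad
\hat\rho[\omega]\le2\rho[\omega]+2e^\Lambda H\Delta.
$$
Substitute these and (15), and use $1+H/2\le2cH$. The result is
$$\rho[\mathrm{KL}(\pi\|\pi^*)]\le\rho[d]+42c\big(\rho[\omega]+He^\Lambda\Delta\big).\tag{16}$$

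**Step 5: passing to $\beta$.** By (8), $\lambda\,\mathrm{KL}(\pi\|\pi^*)\le\lambda\max_a\log(1/\pi^*)\le HG+\lambda\log|\mathcal A|$ at every state. Hence (9), (6) and (5) give
$$\mathrm{Reg}_\beta(\pi;g)\le2\lambda\rho[\mathrm{KL}(\pi\|\pi^*)]+2\big(HG+\lambda\log|\mathcal A|\big)H\rho[k].$$
Inserting (16) proves the lemma. ∎

### A.3 Proof of Lemma 2

We use the midpoint argument familiar from maximum likelihood over convex classes [15]. Take two copies of $\mathcal S\times\mathcal A$. Let $m$ equal $\rho^{\tilde\pi}_\alpha$ on the first copy and $\rho^\nu_\alpha$ on the second. Define $m'$ in the same way with $\beta$. By (5), $h^2(m,m')\le H\epsilon$.

For a discriminator $D$, let $\bar D$ equal $D$ on the first copy and $1-D$ on the second. Fix $D\in\mathcal D$. Put $\ell=\log(\bar D/\bar D_0)\le L$ and $B=4+2L$, so that $B-\ell\ge4+|\ell|$. At each point with finite $\ell$, maximizing a quadratic in $\sqrt{m'}$ gives
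$$
m'\ell-B(\sqrt{m'}-\sqrt m)^2\le m\Big(\ell+\frac{\ell^2}{B-\ell}\Big)\le m\Big(\ell+2\log\cosh\frac\ell2\Big)=2m\log\frac{1+e^\ell}2.
$$
The middle step uses $\log\cosh x\ge x^2/(2+|x|)$. For $x\ge0$, this follows by comparing derivatives, since $(2+x)^2\le2e^{2x}+2$. The inequality between the outer terms also holds when $\ell=-\infty$: either $m'>0$, or it reduces to $-Bm\le-2m\log2$.

Summing over all points gives
$$
\Phi_\beta(\tilde\pi,D)-\Phi_\beta(\tilde\pi,D_0)\le2\Big(\Phi_\alpha\big(\tilde\pi,\tfrac{D+D_0}2\big)-\Phi_\alpha(\tilde\pi,D_0)\Big)+BH\epsilon.
$$
The midpoint belongs to $\mathcal D$, so the lemma follows. ∎

### A.4 Proof of Proposition 3

Write $\rho=\rho^{\tilde\pi}_\alpha$, and set
$$\hat g=R-r+\log\frac{1+\eta}{\tilde D},\qquad g=R-r+\log\frac{1+\eta}{\tilde D+\eta}.$$
Then $0\le g\le G$ and $g\le\hat g$. We have $\delta=\delta_1+\delta_2$, where
$$\delta_1=\mathrm{Reg}_\alpha(\tilde\pi;\hat g)\ge0,\qquad\delta_2=\sup_D\Phi_\alpha(\tilde\pi,D)-\Phi_\alpha(\tilde\pi,\tilde D)\ge0.$$
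Since $\tilde D_\eta\in\mathcal D$,
$$
\delta_2\ge\Phi_\alpha(\tilde\pi,\tilde D_\eta)-\Phi_\alpha(\tilde\pi,\tilde D)
=\rho[\hat g-g]+\rho^\nu_\alpha\Big[\log\frac{1-\tilde D+\eta}{1-\tilde D}\Big]-2\log(1+2\eta).
$$
Both integrals are nonnegative. Therefore
$$\rho[\hat g-g]\le\delta_2+4\eta,\qquad\sup_D\Phi_\alpha(\tilde\pi,D)-\Phi_\alpha(\tilde\pi,\tilde D_\eta)\le\delta_2+4\eta.$$

The quantity $\mathrm{Gap}_\beta(\tilde\pi,\tilde D_\eta)$ is the sum of $\mathrm{Reg}_\beta(\tilde\pi;g)$ and the left side of Lemma 2 with $D_0=\tilde D_\eta$. The two lemmas bound it by
$$
16\eta+4\delta_2+\frac{84H^2}{\gamma^2}\big(\lambda\rho[\omega]+He^\Lambda\delta_1\big)+H\big(2HG+2\lambda\log|\mathcal A|+4+2L\big)\epsilon.
$$
Finally, $L\ge\log2$ implies $4+2L\le8HG$. ∎

### A.5 Proof of Theorem 4

For $0<\eta\le1$, Proposition 3 applies with $L=\log(3/\eta)$.

**(a)** Take $u_0$ so small that $\eta=3e^Ru^\theta\le1$. Then
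$$G=\theta\log(1/u),\qquad\Lambda=(1-\theta)\log(1/u),\qquad e^\Lambda u=u^\theta.$$
We have $\log(1+ax)\ge a\log(1+x)$ for $a\in[0,1]$ and $x\ge0$. With Lemma 8 and $\Lambda^2\le2e^\Lambda$, this gives
$$
\rho^{\tilde\pi}_\alpha[\omega]\le\frac{12H}{1-\theta}u^\theta,\qquad e^\Lambda\delta\le u^\theta,\qquad G\epsilon\le u\log^2(1/u)\le\frac{2u^\theta}{(1-\theta)^2}.
$$
Substitute these into Proposition 3. The constant has the form stated after the theorem because $1/(1-\theta)\le1+\lambda/\gamma^2$.

**(b)** Take $\eta=0$. Use $\omega\le e^\Lambda k/2$, $G\le e^\Lambda/\kappa$ and $e^\Lambda=e^{\kappa R}e^{\kappa L}$.

**(c)** Take $\eta=u$, so that $\Lambda=\kappa(R+\log(3/u))$. Since $\tau\le\sqrt{u/2}$, we have $H\Lambda\tau\le1$ at every state once $u$ is small. Lemma 8 gives $\omega\le\Lambda^2u/2$. Also $\epsilon\le2u$. Proposition 3 now gives the claim. ∎

### A.6 Proof of Proposition 5

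The objective is affine in $\varphi=(\log D,\log(1-D))$. Extend it to the compact convex hull of these vectors, which leaves all maxima unchanged. The objective is also continuous and convex in $\rho^\pi_\alpha$, which ranges over a polytope [3].

A continuous convex-concave function on a product of compact convex sets has a saddle point [16]. Hence there is $\varphi^*$ such that $(\tilde\pi,\varphi^*)$ is a saddle point against $\alpha$. In particular,
$$\Phi_\alpha(\tilde\pi,\varphi^*)=\Phi_\alpha(\tilde\pi,\tilde D)=v(\alpha).$$

After adding a constant, the reward $-r-\varphi^*_1$ lies in $[0,R+L]$, and $\tilde\pi$ has zero regret for it against $\alpha$. Lemma 1 with $\hat g=g$ and Lemma 8 give
$$\min_\pi\Phi_\beta(\pi,\varphi^*)\ge\Phi_\beta(\tilde\pi,\varphi^*)-Ce^{\kappa L}\epsilon-\mathcal E.$$

Any two vectors $\varphi,\varphi'$ in the hull differ by at most $L$ in each coordinate. By (5) and Pinsker's inequality, the difference $\Phi(\tilde\pi,\varphi)-\Phi(\tilde\pi,\varphi')$ changes by at most $b=2L\sqrt{H\epsilon}$ when $\beta$ replaces $\alpha$. Consequently,
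$$v(\beta)\le\max_\varphi\Phi_\beta(\tilde\pi,\varphi)\le\Phi_\beta(\tilde\pi,\tilde D)+b,$$
$$v(\beta)\ge\min_\pi\Phi_\beta(\pi,\varphi^*)\ge\Phi_\beta(\tilde\pi,\tilde D)-b-Ce^{\kappa L}\epsilon-\mathcal E.$$
The argument applies equally to $-\varphi$. ∎

### A.7 Proof of Proposition 6

Fix $\pi\in\Pi$. Define $m$, $m'$ and $\bar D$ as in A.3, with $\pi$ in place of $\tilde\pi$. Both measures have mass 2, and $h^2(m,m')\le\eta^2$.

Let $S(m)=\sup_{D\in\mathcal D}m[\log\bar D]$. Smoothing a discriminator by $t>0$ lowers $m[\log\bar D]$ by at most $4t$ and moves it to a point of continuity. So $S(m)$ is also the supremum over the closure of $\mathcal D$, where it is attained by upper semicontinuity.

Let $D$ be any maximizer. The derivative in the direction of the constant $1/2$ is nonpositive, which gives $m[1/\bar D]\le4$. By convexity, $m[1/\bar D_\eta]\le4$ as well. Put $f=-\log\bar D_\eta\in[0,\log(3/\eta)]$. Since $\log^2x\le x$ for $x\ge1$, we have $m[f^2]\le4$.

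Write $m'-m=2\sqrt m(\sqrt{m'}-\sqrt m)+(\sqrt{m'}-\sqrt m)^2$. Cauchy–Schwarz gives
$$|m'[f]-m[f]|\le4\eta+\eta^2\log(3/\eta)\le6\eta.$$
Thus $|m'[\log\bar D_\eta]-S(m)|\le10\eta$, and in particular $S(m')\ge S(m)-10\eta$. By symmetry, $|S(m')-S(m)|\le10\eta$.

The rest of the objective is the average of a state function with oscillation at most $R+\lambda\log|\mathcal A|$. By (5) and Pinsker's inequality, it changes by at most $(R+\lambda\log|\mathcal A|)\eta$. Both $\Phi_\beta(\tilde\pi,\tilde D_\eta)$ and the value over $\Pi$ against $\beta$ are therefore within $(10+R+\lambda\log|\mathcal A|)\eta$ of $\Phi_\alpha(\tilde\pi,\tilde D)$. ∎

### A.8 Proof of Theorem 7

Consider a state-action pair with imitator mass $a$ and victim mass $b$. The best discriminator there is $a/(a+b)$. Its contribution to the objective is
$$J(a,b)=a\log\frac a{a+b}+b\log\frac b{a+b}\le\min\{0,\ a\log(a/b)\}.$$
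The function $J$ is homogeneous of degree one. For $a\le b$, it equals $a\log(a/b)+O(a)$.

#### Part (a)

**The game.** Let $N=u^{-\lceil1+H/\lambda\rceil}$ and $|\mathcal A|=N+1$. The states are $s_0$, a gate $w$, and two absorbing states $y$ and $o$. At $s_0$, one action $a^\circ$ leads to $y$, another $uN$ actions lead to $w$, and the remaining $(1-u)N$ lead to $o$. At $w$, the adversary chooses whether the next state is $o$ or $y$. The victim plays $a^\circ$ at $s_0$ and is uniform elsewhere.

Put $x=u^\theta/e$ and $\iota=1/\log(1/x)$. At $w$, the policy $\alpha$ always chooses $o$, while $\beta$ chooses $o$ with probability $\iota$. The two adversaries agree elsewhere.

**The saddle point.** Let $p\in(0,1)$ be the unique solution of
$$\frac{Np}{1-p}=(1+1/p)^{H/\lambda}.\tag{17}$$
Then $p\ge1/(N+1)$. Also $p^{1+H/\lambda}\le2^{H/\lambda}/N$, so $p\le2u$.

At $s_0$, let $\tilde\pi$ give mass $p$ to $a^\circ$ and spread the rest evenly. Elsewhere let it be uniform. Let $\tilde D=p/(1+p)$ at $(s_0,a^\circ)$ and at $y$, and let $\tilde D=1$ elsewhere.

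Against $\alpha$, this is the best discriminator for $\tilde\pi$. For the reward $-\log\tilde D$, the soft action value at $s_0$ is $H\log(1+1/p)$ for $a^\circ$ and zero for every other action. By (17) and (8), $\tilde\pi$ is a best response. Thus $\delta=0$. For small $u$,
$$\epsilon=\gamma(1-\gamma)(1-p)u\log(1/\iota)\le u\log\log(1/u).$$

**The loss against $\beta$.** Add the constant $\lambda\log|\mathcal A|$ to the objective. The entropy term becomes $\lambda$ times the average KL divergence from the uniform policy, which is nonnegative. Against $\beta$, the imitator gives mass at most $p+u$ to pairs with $\tilde D\ne1$, and the victim never leaves these pairs. Hence
$$\Phi_\beta(\tilde\pi,\tilde D)\ge-(p+u)\log(1+1/p)-\log(1+p)\ge-3u\log(N+2)-2u.\tag{18}$$

Consider the policy that spreads mass $x$ evenly over the actions leading to $w$ and mass $1-x$ evenly over those leading to $o$, and is uniform at other states. Its KL divergence from the uniform policy at $s_0$ is at most $x\log(x/u)+3u$. Against $\beta$, its mass at $y$ is $\gamma^2(1-\iota)x$, while the victim's is $\gamma$. Bound $J$ by zero away from $y$ and use $\gamma^2=\lambda\kappa/H$:
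$$
v(\beta)\le\frac\lambda H\Big(\kappa(1-\iota)x\log x+x\log\frac xu+3u\Big)=\frac\lambda H(-x+3u).
$$
The equality uses $\log(x^{1+\kappa}/u)=-(1+\kappa)$ and $\iota\log x=-1$.

Together with (18), this shows that $\Phi_\beta(\tilde\pi,\tilde D)-v(\beta)\ge\lambda u^\theta/(eH)-O(u\log(1/u))$. Since $\theta<1$ and $e<3$, the first claim follows.

For the second claim, keep the mass $p$ on $a^\circ$, but spread $1-p$ evenly over the actions leading to $o$ only. The gate is now never visited, so $\epsilon=0$. The discriminator $\tilde D$ is still a best response. By (9),
$$\delta=\frac\lambda H(1-p)\log\frac1{1-u}\le2\lambda u.$$
Inequality (18) still holds, which completes part (a).

#### Part (b)

We replace the large action set by a short chain, along which the imitator falls further and further behind the victim.

Since $\gamma\ge2/3$, we have $\lambda\kappa=\gamma^2H>1$. Fix $\kappa'\in(1/\lambda,\kappa)$ with $\theta'(1+\kappa')>1$. Let $\ell\to\infty$; implied constants depend only on $\gamma,\lambda,\kappa'$. Define
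$$\ell_1=0,\qquad\ell_{i+1}=\min\Big\{\ell,\ \frac{H+\lambda}{1+\lambda}\ell_i+1\Big\}.$$
Let $n$ be the first index with $\ell_n=\ell$. Then $n=O(\log\ell)$.

**The game.** The states are $s_0,\dots,s_n$, a gate $w$, and absorbing states $y_1,\dots,y_n,o$. The transitions are as follows, with all unassigned probability going to $o$.

- From $s_0$, either action leads to $s_1$ with probability $1/2$.
- From $s_i$ with $i\ge1$, action 1 leads to $y_i$ with probability $t_i$. We set $t_n=(\lambda\kappa'-1)/(\gamma H)\in(0,1)$ and choose the other $t_i$ below.
- From $s_i$ with $1\le i<n$, action 2 leads to $s_{i+1}$ with probability $\ell^{-2}$. From $s_n$, it leads to $w$.
- At $w$, the adversary chooses $o$ or $y_n$. The policy $\alpha$ always chooses $o$, and $\beta$ does so with probability $1/\ell$. They agree elsewhere.

The victim plays action 1 at $s_n$ and is uniform elsewhere.

**The saddle point.** The imitator $\tilde\pi$ plays action 2 at $s_i$ with probability $p_i$ for $1\le i\le n$, and is uniform elsewhere. For $i<n$, set $p_i=\frac12e^{\ell_i-\ell_{i+1}}$. By the intermediate value theorem, choose $p_n\in(0,1/2)$ with
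$$\frac{1-p_n}{p_n}=\Big(1+\frac{e^\ell}{1-p_n}\Big)^{\kappa'}.\tag{19}$$
In particular, $p_n\le e^{-\kappa'\ell}$.

Against $\alpha$, the ratio of victim mass to imitator mass at $s_i$ is $e^{\ell_i}$. For $i<n$, the ratio is $e^{\ell_{i+1}}$ at $(s_i,2)$. At $(s_i,1)$ and at $y_i$ it is
$$\xi_i=\frac{e^{\ell_i}}{2(1-p_i)}\in[e^{\ell_i}/2,\ e^{\ell_i}].$$
Let $\tilde D=1/(1+\text{ratio})$, which is the best discriminator. Only its value at $o$ depends on the $t_i$. The imitator's mass at $o$ is at least $\gamma/2$, so $1/\tilde D(o)\le1+2/\gamma$.

Put $R_0=(H+2+2\lambda)/(\gamma H)$. Set $r(y_i)=0$ for $i<n$, set $r(o)=R_0-\log\tilde D(o)$, and set $r=R_0$ elsewhere. Then $0\le r\le R:=R_0+\log(1+2/\gamma)$.

The imitator's reward $g=R_0-r-\log\tilde D$ does not depend on $t_1,\dots,t_{n-1}$. It is nonnegative, is $O(\ell)$, and vanishes at $o$ and $w$. Its soft values $V$ against $\alpha$ are therefore nonnegative and $O(\ell)$, and they vanish at $o$ and $w$.

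By (8), $\tilde\pi$ is a best response provided that the two soft action values at each $s_i$, $i\ge1$, satisfy
$$Q_1-Q_2=\lambda\log\frac{1-p_i}{p_i}.\tag{20}$$
For $i=n$, this is (19). For $i<n$, the right side lies in $[0,\lambda(\ell_{i+1}-\ell_i+1)]$, and
$$Q_1=\log(1+\xi_i)+\gamma Ht_i\big(\log(1+\xi_i)+R_0\big),$$
$$Q_2=\log(1+e^{\ell_{i+1}})+\gamma\ell^{-2}V(s_{i+1})\le\ell_{i+1}+1$$
for large $\ell$. At $t_i=0$ we have $Q_1-Q_2<0$. At $t_i=1$,
$$Q_1-Q_2\ge H(\ell_i-1)+\gamma HR_0-\ell_{i+1}-1\ge\lambda(\ell_{i+1}-\ell_i+1),$$
by the definitions of $\ell_{i+1}$ and $R_0$. The value $V(s_{i+1})$ depends only on $t_{i+1},\dots,t_n$. We can therefore choose $t_{n-1},\dots,t_1\in(0,1]$ in turn so that (20) holds. This gives $\delta=0$.

**The loss against $\beta$.** Let $x$ be the imitator's mass at $s_n$. The victim's mass there is $e^{-O(\log^2\ell)}$, so
$$x=e^{-\ell-o(\ell)},\qquad0<\epsilon\le xp_n\log\ell\le e^{-(1+\kappa')\ell+o(\ell)}.$$
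Passing from $\alpha$ to $\beta$ moves imitator mass $O(xp_n)$ and no victim mass. Since $p_n\ell=O(1)$, we have $\Phi_\beta(\tilde\pi,\tilde D)=\Phi_\alpha(\tilde\pi,\tilde D)+O(x)$.

Let $\pi'$ agree with $\tilde\pi$, except that it always plays action 2 at $s_n$. We compare $\Phi_\alpha(\tilde\pi,\tilde D)$ with $\sup_D\Phi_\beta(\pi',D)$.

- In the former, $(s_n,1)$ and $y_n$ have total imitator mass $\lambda\kappa'(1-p_n)x$. Their $J$-terms sum to $-\lambda\kappa'x\ell+O(x)$.
- In the latter, $(s_n,1)$ has no imitator mass. The state $y_n$ has imitator mass $\lambda\kappa(1-1/\ell)x$ and victim mass $\gamma Ht_nxe^\ell$. These $J$-terms sum to $-\lambda\kappa x\ell+O(x)$.
- The $J$-term at $o$ changes by $O(x)$, because $|\partial_aJ|\le\log(1+2/\gamma)$ there. The reward and entropy terms change by $O(x)$. All other terms agree.

For large $\ell$, it follows that
$$\Phi_\beta(\tilde\pi,\tilde D)-v(\beta)\ge\lambda(\kappa-\kappa')x\ell-O(x)\ge x.$$
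Since $\theta'(1+\kappa')>1$, we have $x/\epsilon^{\theta'}\to\infty$. ∎

#### The case $\lambda=0$

In the game of part (a), let $\beta$ always move from the gate to a new absorbing state. Set $r=0$ at that state and $r=R$ elsewhere. Against $\alpha$, the reward is constant on reachable states, so $(\nu,1/2)$ is a saddle point. It never visits the gate, so $\epsilon=\delta=0$.

We have $\Phi_\beta(\nu,1/2)=R-\log4$. A policy that always enters the gate shows that $v(\beta)\le(1-\gamma^2)R$. The difference is at least $\gamma^2R-\log4$, as claimed in Section 5.
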